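# Complexity of the Heterogeneous Minimum Spanning Forest Problem with Few Heterogeneous Edges: Two Trees versus Three

Claude

*Autonomous unpublished manuscript*

*Abstract*—The heterogeneous minimum spanning forest problem is NP-hard, but it is easy when all trees pay the same costs. We ask what happens when the costs disagree on only $h$ edges. For two trees, $n$ nodes and integer costs at most $W$, we give a randomized exact algorithm with running time $2^h(nW)^{O(1)}$. For arbitrary costs it yields an approximation scheme with the same dependence on $h$. For three trees we prove W[1]-hardness in $h$, even for bounded costs that satisfy the triangle inequality. The algorithm rests on a multiplicative form of Kirchhoff's current law in characteristic two.

## I. INTRODUCTION

In the heterogeneous minimum spanning forest problem (HMSF) of Yadlapalli et al. [1], disjoint rooted trees must cover a graph, and each tree pays for its edges under its own cost function. Zhang and Sun [2] proved NP-hardness for two trees. Their reduction makes the costs disagree at every variable and every clause of a formula. At the other extreme, costs that agree everywhere give a minimum spanning tree problem. This paper asks whether the problem stays tractable when the number $h$ of edges with disagreeing costs is small.

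For polynomially bounded costs, the answer changes between two trees and three. With two trees there is a randomized algorithm whose only exponential factor is $2^h$ (Theorem 1). This factor cannot be made subexponential unless Clique has a randomized fixed-parameter algorithm (Theorem 2). With three or more trees the problem is W[1]-hard (Theorem 3).

We have found no published bound for HMSF in terms of $h$. The case $h=2$ already contains the two disjoint paths problem, and the closest algorithms concern disjoint paths and trees. Graph minor theory [3] decides in fixed-parameter time whether disjoint trees through given terminals exist, but it ignores costs. Björklund and Husfeldt [4] find two disjoint paths of minimum total length algebraically. Zhao and Xiao [5] handle any fixed number of paths, with an exponent that grows with that number. Our exponent is an absolute constant.

Our main tool evaluates, in characteristic two, the generating polynomial of the two-tree spanning forests that divide any set of terminals in a prescribed way. Formulas were known for up to two terminals besides the root [6], and for terminals on the outer face of a planar graph [7]. The ring we use comes from the algorithms of Koutis [8] and Williams [9]. Solving our equations one subset of terminals at a time resembles the Dreyfus–Wagner recursion [10].

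## II. NOTATION

An instance of $k$-HMSF is a complete graph on $n$ nodes with distinct roots $r_1,\dots,r_k$ and non-negative integer cost functions $w_1,\dots,w_k$. A *solution* $F$ consists of node-disjoint trees $T_1,\dots,T_k$ that cover all nodes, with $r_i\in T_i$. A tree may consist of its root alone. The cost to be minimized is $w(F)=\sum_i w_i(T_i)$.

An edge is *heterogeneous* if its $k$ costs are not all equal. Let $h$ be the number of such edges, and let $c\le h$ be the least number of nodes that meet all of them. Let $W\ge1$ be an integer bounding all costs.

For a field $K$ of characteristic two, put
$$R=K[\varepsilon_1,\dots,\varepsilon_\ell]/(\varepsilon_1^2,\dots,\varepsilon_\ell^2).$$
Let $\mathfrak m$ be the ideal of elements with constant term zero. Then $\mathfrak m^{\ell+1}=0$, and every $u\in\mathfrak m$ satisfies
$$u^2=0,\qquad (1+u)^2=1.$$
An element $y$ with constant term $a\ne0$ has inverse $y/a^2$. Multiplication in $R$ is subset convolution, which takes $2^\ell(\ell+1)^{O(1)}$ operations in $K$ [11]. The *top coefficient* of an element is its coefficient of $\varepsilon_1\cdots\varepsilon_\ell$.

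A *network* is a connected loopless multigraph $(V,E)$ with a root $r$, conductances $x_e\in R$, and labels $\beta_v\in1+\mathfrak m$ for $v\ne r$. Write $x^F=\prod_{e\in F}x_e$ and $\beta(S)=\prod_{v\in S}\beta_v$. Let $\tau=\sum_Tx^T$, summed over the spanning trees. A *two-forest* is a spanning forest $F$ with two trees, and $S_F$ is the node set of the tree that avoids $r$.

A *potential* is a map $\phi:V\to\mathfrak m$ with $\phi(r)=0$. For an edge $e=uv$, write $\phi(e)=\phi(u)+\phi(v)$. The Laplacian $L$ is the matrix indexed by $V\setminus\{r\}$ with $(L\phi)(v)=\sum_{e\ni v}x_e\phi(e)$. The matrix-tree theorem gives $\det L=\tau$.

An instance of *Grid Tiling* is a $q\times q$ grid in which every cell has a set of *options* from $\{1,\dots,N\}^2$. One option must be chosen in every cell. Vertical neighbors must agree in the first coordinate, and horizontal neighbors in the second. In *Grid Tiling with $\le$*, the compared coordinate of the earlier (upper or left) cell must instead be at most that of the later cell. Both problems are W[1]-hard in $q$ [12, Section 14.4.1]. We may assume that $q,N\ge2$ and that $N$ is polynomial in the input size.

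## III. PROOF

We first show that a sum over two-forests solves a nonlinear system which is easy to solve, and we turn this into an algorithm for 2-HMSF. Two reductions then give the lower bounds.

For a potential $\phi$ and a node $v\ne r$, define
$$\Phi_v(\phi)=\prod_{e\ni v}\bigl(1+x_e\phi(e)\bigr).$$
The system is $\Phi(\phi)=\beta$. Its linear part is Kirchhoff's current law.

**Lemma 1**: Suppose that $\tau$ is invertible.

(a) Let $J$ be an ideal of $R$. If two potentials satisfy $\Phi(\phi)\equiv\Phi(\psi)\pmod J$, then $\phi\equiv\psi\pmod J$.

(b) If a potential $\phi$ satisfies $\Phi(\phi)=\beta$, then it is reached from $\psi=0$ by $\ell$ repetitions of
$$\psi\leftarrow\psi+L^{-1}\bigl(\Phi(\psi)+\beta\bigr).$$

**Proof**: Expand $\Phi(\phi)=\mathbf 1+L\phi+Q(\phi)$. Every term of $Q(\phi)$ contains at least two values of $\phi$ as factors, and these values lie in $\mathfrak m$. Changing one factor at a time shows that, for every ideal $I$,
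$$\phi\equiv\psi\pmod I\quad\Longrightarrow\quad Q(\phi)\equiv Q(\psi)\pmod{I\mathfrak m}.\tag{1}$$

In (a) we have $\phi+\psi\equiv L^{-1}(Q(\phi)+Q(\psi))\pmod J$. By (1), agreement modulo $J+\mathfrak m^j$ implies agreement modulo $J+\mathfrak m^{j+1}$. Agreement holds for $j=1$, and $\mathfrak m^{\ell+1}=0$.

The step in (b) sends $\psi$ to $L^{-1}(\mathbf 1+\beta+Q(\psi))$. It maps potentials to potentials and fixes $\phi$. By (1), after $j$ steps $\psi$ agrees with $\phi$ modulo $\mathfrak m^{j+1}$. □

**Lemma 2**: Suppose that $\tau$ is invertible, and put
$$g(v)=\sum_{F:\,v\in S_F}x^F\bigl(1+\beta(S_F)\bigr),$$
where $F$ ranges over two-forests. Then $\Phi(g/\tau)=\beta$.

**Proof**: After clearing denominators, the claim reads
$$\prod_{e\ni v}\bigl(\tau+x_eg(e)\bigr)=\tau^{\deg v}\beta_v\qquad(v\ne r).$$
This is a polynomial identity in the conductances. We may therefore take the $x_e$ to be independent indeterminates and adjoin them to the field $K$. Every nonempty sum of distinct monomials $x^T$ is then invertible.

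Call $f:E\to1+\mathfrak m$ a *flow* if $\prod_{e\ni v}f(e)=\beta_v$ for all $v\ne r$. For a spanning tree $T$, let $f_T(e)=\beta(S_{T-e})$ if $e\in T$, and $f_T(e)=1$ otherwise. This is a flow: in the product at $v$, the label of $v$ occurs once and the label of each proper descendant of $v$ occurs twice.

We will show that certain additive averages of the $f_T$ are again flows. Let $C\subseteq D\subseteq E$ be such that the family $\mathcal T$ of spanning trees with $C\subseteq T\subseteq D$ is nonempty. Put $\tau_{\mathcal T}=\sum_{T\in\mathcal T}x^T$, and associate with $(C,D)$ the functions
$$f=\frac1{\tau_{\mathcal T}}\sum_{T\in\mathcal T}x^Tf_T,\qquad
\phi(v)=\frac1{\tau_{\mathcal T}}\sum_{\substack{C\subseteq F\subseteq D\\ v\in S_F}}x^F\bigl(1+\beta(S_F)\bigr).$$
Then $f$ has values in $1+\mathfrak m$ and equals $1$ outside $D$. The potential $\phi$ is constant on each component of $(V,C)$. Moreover,
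$$f(e)=1+x_e\phi(e)\qquad\text{for }e\in D\setminus C.\tag{2}$$
Indeed, the two-forests that survive in $\phi(e)$ are those with exactly one end of $e$ in $S_F$. The map $F\mapsto F+e$ is a bijection from these to the trees of $\mathcal T$ that contain $e$. Hence $x_e\phi(e)=\tau_{\mathcal T}^{-1}\sum_{T\in\mathcal T}x^T(1+f_T(e))$, which is (2).

We prove by induction on $|D\setminus C|$ that $f$ is a flow. By (2), the case $(C,D)=(\emptyset,E)$ is the lemma.

If $\mathcal T=\{T\}$, then $f=f_T$ is a flow. Otherwise some edge $e_*$ lies in some but not all trees of $\mathcal T$. Let $f^0,\phi^0$ belong to $(C,D-e_*)$, and let $f^1,\phi^1$ belong to $(C+e_*,D)$. By induction, $f^0$ and $f^1$ are flows. Splitting $\mathcal T$ according to $e_*$ gives
$$f=(1+\mu)f^0+\mu f^1\qquad\text{for some }\mu\in K.\tag{3}$$
Let $J$ be the ideal generated by the single element $1+f^1(e_*)\in\mathfrak m$. Then $J^2=0$.

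*We claim that $f^0\equiv f^1\pmod J$.* Form a network $H^*$ from $(V,D-e_*)$ by contracting $C$ and discarding loops. It is connected, so its spanning tree sum is invertible. Both $\phi^0$ and $\phi^1$ are potentials on $H^*$.

Take a component $X$ of $(V,C)$ that avoids $r$, and multiply the flow equations of $f^i$ over the nodes of $X$. An edge inside $X$ occurs twice and contributes $1$. Edges outside $D$ contribute $1$, and $e_*$ contributes $1$ modulo $J$. All other edges leaving $X$ obey (2) for $f^i$ and $\phi^i$. Thus, in $H^*$,
$$\Phi_X(\phi^0)\equiv\beta(X)\equiv\Phi_X(\phi^1)\pmod J.$$
Lemma 1(a) gives $\phi^0\equiv\phi^1$. By (2), the two flows are congruent on $D\setminus(C+e_*)$. They are also congruent on $e_*$ and outside $D$.

It remains to treat the edges of $C$. Root each component of $(V,C)$, using $r$ for its own component, and work upward from the leaves. The flow equation at $v$ expresses the value on the parent edge of $v$ as $\beta_v$ times the values on the other edges at $v$. So the congruence extends to $C$, and the claim holds.

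Now put $\rho(e)=1+f^0(e)f^1(e)$, which lies in $J$ by the claim. Since $J^2=0$, every $v\ne r$ satisfies
$$1+\sum_{e\ni v}\rho(e)=\prod_{e\ni v}\bigl(1+\rho(e)\bigr)=\beta_v^2=1.$$
Equation (3) says that $f(e)=f^0(e)(1+\mu\rho(e))$. Using $J^2=0$ again,
$$\prod_{e\ni v}f(e)=\beta_v\Bigl(1+\mu\sum_{e\ni v}\rho(e)\Bigr)=\beta_v.\qquad\square$$

**Lemma 3**: If $\tau$ is invertible and $v\ne r$, then
$$\Psi(v)=\sum_{F:\,v\in S_F}x^F\beta(S_F)$$
can be computed with $2^\ell(\ell+|V|+|E|)^{O(1)}$ operations in $K$.

**Proof**: Compute $\tau$ and $L^{-1}$ by Gaussian elimination. An invertible pivot always exists, because $L$ is invertible modulo $\mathfrak m$. Lemmas 1(b) and 2 then give $g$.

We have $\Psi(v)=g(v)+\sum_{F:\,v\in S_F}x^F$. The last sum is the spanning tree sum of the graph in which $v$ and $r$ are identified. By the matrix-tree theorem, it equals the cofactor $\tau\,(L^{-1})_{vv}$. □

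Now consider 2-HMSF on any spanning subgraph that contains the edge $r_1r_2$. If this subgraph is disconnected, it has no solution, so assume that it is connected. With $r=r_2$, the solutions are exactly the two-forests with $r_1\in S_F$. We choose labels and conductances so that each heterogeneous edge pays the cost of the tree that contains it.

Let $e_1,\dots,e_\ell$ be the heterogeneous edges of the subgraph, and let $z_i\ne r_2$ be an end of $e_i$. Choose $\theta_2\in K\setminus\{0,1\}$ and put $\theta_1=\theta_2+1$. Given $t\in K$ and elements $\xi_e\in K$, set
$$\beta_v=\prod_{i:\,z_i=v}(1+\varepsilon_i),\qquad
x_{e_i}=\xi_{e_i}\Bigl(t^{w_1(e_i)}(1+\theta_2\varepsilon_i)+t^{w_2(e_i)}(1+\theta_1\varepsilon_i)\Bigr).$$
For every other edge, set $x_e=\xi_et^{w_1(e)}$. Let $P(\xi,t)$ be the top coefficient of $\Psi(r_1)\prod_i(1+\theta_2\varepsilon_i)$.

**Lemma 4**: There are nonzero constants $\kappa_F\in K$ such that
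$$P(\xi,t)=\sum_{\text{solutions }F}\kappa_F\,\xi^F\,t^{w(F)}.$$

**Proof**: Fix a solution $F$. Its term is the product of the conductances of its homogeneous edges and of one factor for each $i$. The factor for $i$ involves no $\varepsilon$-variable other than $\varepsilon_i$.

Suppose that $z_i\in T_j$. Since $(1+\varepsilon_i)(1+\theta_2\varepsilon_i)=1+\theta_1\varepsilon_i$, the factor is $1+\theta_j\varepsilon_i$ if $e_i\notin F$, and $(1+\theta_j\varepsilon_i)x_{e_i}$ if $e_i\in F$. In the first case its coefficient of $\varepsilon_i$ is $\theta_j\ne0$. In the second case $e_i\in T_j$, and the identities
$$(1+\theta_j\varepsilon_i)^2=1,\qquad(1+\theta_1\varepsilon_i)(1+\theta_2\varepsilon_i)=1+\varepsilon_i$$
show that the coefficient is $\xi_{e_i}t^{w_j(e_i)}$. Multiplying over $i$ proves the lemma. □

*The exact algorithm.* Different solutions have different monomials $\xi^F$, so the optimum is the least exponent of $t$ in $P$. Take $K$ to be the smallest field of characteristic two with at least $6n^3W$ elements, and choose the $\xi_e$ independently and uniformly from $K$.

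The constant term of $\tau$ is $\tau_0=\sum_T\xi^T\prod_{e\in T}a_e(t)$. Here $a_e=t^{w_1(e)}$ for a homogeneous edge and $a_e=t^{w_1(e)}+t^{w_2(e)}\ne0$ for a heterogeneous one. So $\tau_0$ is a nonzero polynomial in $\xi$ and $t$. Both $\tau_0$ and $P$ have degree less than $n$ in $\xi$ and at most $nW$ in $t$.

A nonzero polynomial of degree less than $n$ vanishes at a random point with probability less than $n/|K|$ [13]. Hence, with probability at least $1-2n/|K|$, our choice leaves $\tau_0$ nonzero as a polynomial in $t$ and preserves the least exponent of $P$. In that event, among any $2nW+1$ values of $t$, at least $nW+1$ make $\tau$ invertible. We evaluate $P$ at these values by Lemma 3 and interpolate. This gives the optimum in time $2^h(nW)^{O(1)}$, and $P=0$ signals that no solution exists.

To find a solution, go through the edges other than $r_1r_2$, and delete each one whose deletion preserves the optimum. Every edge that is kept belongs to all optimal solutions of the final graph, so the kept edges form an optimal solution. There are at most $n^2$ computations of an optimum, so the total error probability is at most $1/3$.

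*Prescribed terminals.* Suppose that there is one cost function, and that we require $V(T_1)\cap Z=A$ for given sets $A\subseteq Z\subseteq V$. Use one variable $\varepsilon_z$ for each $z\in Z$. Give the nodes $z\in Z\setminus\{r_2\}$ the labels $1+\varepsilon_z$ and the other nodes the label $1$, and put $x_e=\xi_et^{w(e)}$. The top coefficient of
$$\beta(S_F)\prod_{z\in Z\setminus A}(1+\varepsilon_z)$$
is $1$ if every factor $1+\varepsilon_z$ occurs exactly once, and $0$ otherwise. The first case is precisely $S_F\cap Z=A$. So the same algorithm solves this constrained problem in time $2^{|Z|}(nW)^{O(1)}$.

Return to two cost functions, and let $Z$ be a set of $c$ nodes meeting all heterogeneous edges. Branching on the two ends of an uncovered edge finds $Z$ in time $2^cn^{O(1)}$. For each $A\subseteq Z$, give an edge the single cost $w_1$ if it has an end in $A$, and $w_2$ otherwise. Every solution with $V(T_1)\cap Z=A$ then has its true cost. We solve all $2^c$ constrained problems and keep the cheapest valid output. Only the run with the correct $A$ has to succeed.

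*Large costs.* Let $0<\delta\le1$. Try every possible value $M$ of the largest cost paid for an edge in an optimal solution. If $M=0$, replace each cost $y$ by $\min(y,1)$ and solve exactly. Otherwise $M\le\mathrm{OPT}<nM$. Put $\eta=\delta M/n$ and replace each cost $y$ by $\lceil\min(y,2nM)/\eta\rceil$.

These replacements create no heterogeneous edge, and the new costs are $O(n^2/\delta)$. Under the truncated costs $\min(y,2nM)$, an optimum for the new costs pays at most
$$\mathrm{OPT}+n\eta\le(1+\delta)\mathrm{OPT}<2nM.$$
So none of the costs it pays was truncated, and its true cost obeys the same bound. Keeping the cheapest output over all $M$ completes the proof of the first theorem.

**Theorem 1**: There are randomized algorithms for 2-HMSF that, with probability at least $2/3$,

(a) find an optimal solution in time $\min(2^h,4^c)\,(nW)^{O(1)}$;

(b) find a solution of cost at most $(1+\delta)\mathrm{OPT}$ in time $\min(2^h,4^c)\,(|I|/\delta)^{O(1)}$, where $0<\delta\le1$ and $|I|$ is the input length with costs written in binary.

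We turn to lower bounds. In both reductions, every tree is directed toward its root, and each non-root node pays for the edge to its parent.

*Two trees.* This bound is a routine use of the logarithmic-parameter argument in [14, Lemma 3.1]; see also [15]. Given Grid Tiling, encode the values $1,\dots,N$ by $b=\lceil\log_2N\rceil$ bits. Form a universe $U$ with one element for each cell, and with elements $(\pi,j,0)$ and $(\pi,j,1)$ for each pair $\pi$ of neighboring cells and each $j\le b$. Then $|U|\le5q^2b$.

Each option defines a set that contains the element of its cell. For each pair $\pi$ involving that cell, let $a_1,\dots,a_b$ be the bits of the compared coordinate. The set also contains all $(\pi,j,a_j)$ if the cell is the earlier one in $\pi$, and all $(\pi,j,1-a_j)$ otherwise. A cover by at most $q^2$ sets must use one option per cell, and such a choice covers $U$ exactly when it is a tiling. We may assume that each element lies in some set, since otherwise there is no tiling.

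Create roots $r_1,r_2$, a node for each set, and nodes $u,u'$ for each $u\in U$. Under both cost functions, join each set to $r_2$ at cost $0$, to $r_1$ at cost $1$, and to each of its elements $u$ at cost $1$. Put $w_1(uu')=0$ and $w_2(uu')=2$. All other edges cost $2$. Thus $h=|U|$.

**Lemma 5**: There is a cover by at most $q^2$ sets if and only if some solution costs at most $|U|+q^2$.

**Proof**: (necessity) Attach the sets of the cover to $r_1$ and the other sets to $r_2$. Attach each $u$ to a set of the cover containing it, and $u'$ to $u$.

(sufficiency) Each set in $T_1$ pays at least $1$. The nodes $u,u'$ together pay $1$ if $u'$ hangs from $u$ in $T_1$ and $u$ hangs from a set containing it. Otherwise they pay at least $2$. Take the sets in $T_1$, and add one set for each element they miss. This is a cover of size at most $w(F)-|U|$. □

Suppose that these instances can be solved in time $2^{h/s(h)}n^{O(1)}$, where $s\ge1$ is computable, nondecreasing and unbounded. If $s(h)\ge5q^2$, then $2^{h/s(h)}\le2^b\le2N$. Otherwise $h$ is bounded by a computable function of $q$. In both cases Grid Tiling is solved in fixed-parameter time.

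*Three or more trees.* Fix $k\ge3$ and take an instance of Grid Tiling with $\le$. Color the cells $1$ and $2$ like a chessboard. A cell $\gamma$ has color $\chi(\gamma)$ and $d(\gamma)\le4$ neighbors. Create roots $r_1,\dots,r_k$ and the following nodes and edges. Only the end edges are heterogeneous.

- Each option of a cell $\gamma$ is a node. It is joined to $r_3$ at cost $0$ and to $r_{\chi(\gamma)}$ at cost $d(\gamma)$.
- Each pair of neighboring cells has its own *line*, a path $p_0,p_1,\dots,p_{2N+1}$. The earlier cell owns the *end* $p_0$, and the later cell owns the end $p_{2N+1}$.
- The line edge at an end owned by $\gamma$ is an *end edge*. It costs $0$ under $w_{\chi(\gamma)}$ and $7$ under the other cost functions. The remaining line edges cost $0$.
- Each option has one *spoke*, of cost $5$, to each line of its cell. If its compared coordinate is $a$, the spoke goes to $p_{2a-1}$ when the cell is the earlier one, and to $p_{2a}$ otherwise.
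- All other edges cost $7$.

The number of ends is $h=\sum_\gamma d(\gamma)=4q(q-1)$. Fig. 1 shows how two trees share a line.

```
                  r1                r2
                  |                 |
                  u                 u'
                  |                 |
p0 == p1 -- p2 -- p3    p4 -- p5 -- p6 == p7
```

Figure 1. A line for $N=3$, shared by options with coordinates $2$ and $3$. The doubled edges are heterogeneous.

**Lemma 6**: A tiling exists if and only if some solution costs at most $6h$.

**Proof**: (necessity) Join each chosen option to the root of its cell's color, and take all its spokes. Join the other options to $r_3$. On a line with compared coordinates $a\le a'$, take every edge except $p_{2a-1}p_{2a}$. Each of the two pieces meets exactly one chosen spoke, and each end edge lies in the tree for which it is free. The cost is $\sum_\gamma d(\gamma)+5h=6h$.

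(sufficiency) Take a solution of cost at most $6h$. For an end $z$, let $e_z$ be the first edge of positive cost on the path from $z$ to its root. No edge of cost $0$ leaves a line. So $e_z$ exists, it is the parent edge of a node on the line of $z$, and it is either a spoke or an edge of cost $7$.

The edges $e_z$ are distinct. For ends of different lines, they are parent edges of different nodes. If the two ends of one line had the same edge, the whole line would lie in one tree at cost $0$. This is impossible, because its end edges are free for different trees.

Suppose that $e_z$ is a spoke, and call its option $u_z$. No spoke meets $z$, so the path from $z$ starts with the end edge at cost $0$. Hence $z$ and $u_z$ lie in $T_{\chi(\gamma)}$, where $\gamma$ owns $z$.

Let $\sigma$ of the edges $e_z$ be spokes, and let $Y$ be the set of their options. For $u\in Y$, write $d(u)$ for the number of neighbors of its cell, which is also its number of spokes. Thus $\sum_{u\in Y}d(u)\ge\sigma$. As $u\notin T_3$, the parent edge of $u$ costs at least $d(u)$, with equality only if it leads to the root of its cell's color. These parent edges differ from all $e_z$. Therefore
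$$6h\ \ge\ w(F)\ \ge\ 7(h-\sigma)+5\sigma+\sum_{u\in Y}d(u)\ \ge\ 7h-\sigma\ \ge\ 6h.$$

Equality holds throughout. So every $e_z$ is a spoke, every $u\in Y$ lies in the tree of its cell's color, and every $u\in Y$ equals $u_z$ for exactly $d(u)$ ends. The two cells of a line have different colors, so $u_z$ is an option of the cell that owns $z$. A cell $\gamma$ owns exactly $d(\gamma)$ ends, so all of them have the same option. Choose that option for $\gamma$.

On a line with compared coordinates $a$ and $a'$, the nodes $p_0,\dots,p_{2a-1}$ lie in one tree and $p_{2a'},\dots,p_{2N+1}$ lie in another. Hence $2a-1<2a'$, that is, $a\le a'$. The chosen options form a tiling. □

Both constructions take polynomial time, and it remains to enforce the triangle inequality. Every solution has exactly $n-k$ edges. Adding a constant to all costs therefore changes neither $h$ nor the optimal solutions. Add $2$ in the first construction and $7$ in the second. Then no cost exceeds twice another, so the triangle inequality holds. This proves the remaining theorems.

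**Theorem 2**: Let $s\ge1$ be computable, nondecreasing and unbounded. If 2-HMSF with costs in $\{2,3,4\}$ can be solved deterministically in time $2^{h/s(h)}n^{O(1)}$, then FPT = W[1]. A bounded-error randomized algorithm with this running time would give a bounded-error fixed-parameter algorithm for Clique.

**Theorem 3**: For every fixed $k\ge3$, $k$-HMSF is W[1]-hard with parameter $h$. This holds on complete graphs with costs in $\{7,\dots,14\}$, where every cost function satisfies the triangle inequality.

## IV. CONCLUSION

For polynomially bounded costs, 2-HMSF is solvable in randomized polynomial time whenever $O(\log n)$ nodes meet all edges on which the costs disagree. With a third tree, even the number of such edges is a W[1]-hard parameter. The exact two-tree algorithm uses randomness, and its running time is polynomial in $W$ rather than in $\log W$. Whether either restriction can be removed while keeping fixed-parameter running time is left open.
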